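# CONFIDENCE INTERVALS WITH GUARANTEED COVERAGE FOR ALL LIPSCHITZ PARAMETERS, AND WHAT THEY COST TO COMPUTE

Claude

*Autonomous unpublished manuscript*

**Key Words:** bootstrap; confidence interval; empirical distribution function; quantization; query complexity.

## Abstract

The bootstrap needs to know nothing about a parameter except how to evaluate it, but its coverage is not guaranteed. Projecting a Kolmogorov-Smirnov band guarantees coverage, but it gives wide intervals and calls for an infinite-dimensional optimization. We study methods that evaluate the parameter at $B$ distributions of their choice. They must have guaranteed coverage for every distribution of the real-valued data and every parameter with Lipschitz constant at most one in the Kolmogorov-Smirnov distance.

We construct such a method. At every continuous distribution where the bootstrap is consistent, it reproduces the bootstrap interval as first $n$ and then $B$ tend to infinity. For smooth parameters with Lipschitz constant below one, and for $B\to\infty$ with $\log B\le n^{1/100}$, we find the local minimax expected length among all such methods to second order. Its relative excess over the efficient length is asymptotic to a constant times $1/\log B$, or to a constant times $1/\sqrt{\log B}$ if each tail must be controlled. The constants are determined by a coding problem for the Brownian bridge, and our method attains them.

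## 1 Introduction

Let $X_1,\ldots,X_n$ be an i.i.d. sample from a c.d.f. $F$, known only to lie in the class $\mathbf F$ of all distributions on a given interval, bounded or not. An interval $[L,U]$ for a real parameter $\theta(F)$ has *guaranteed coverage* if

$$Prob_F\{L\le\theta(F)\le U\}\ge 1-\alpha\quad\text{for all }F\in\mathbf F. \tag{1}$$

It has *guaranteed tails* if it meets the stronger requirement

$$Prob_F\{L>\theta(F)\}\le\alpha/2\quad\text{and}\quad Prob_F\{U<\theta(F)\}\le\alpha/2\quad\text{for all }F\in\mathbf F. \tag{2}$$

Bahadur and Savage (1956) showed that no useful interval satisfies (1) for the mean on the whole line, so something must be assumed about $\theta$.

Write $\hat F_n$ for the empirical c.d.f. and $d(F,G)=\sup_y|F(y)-G(y)|$ for the Kolmogorov-Smirnov (KS) distance. Following Anderson (1967), Romano and Wolf (2001) obtain (1) from the interval

$$\Big[\inf_{d(G,\hat F_n)\le\epsilon}\theta(G),\ \sup_{d(G,\hat F_n)\le\epsilon}\theta(G)\Big], \tag{3}$$

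where $\epsilon$ is the KS critical value. They compute (3) for the variance on $[0,1]$ and prove that its length is $O(n^{-1/2})$. That proof uses only the Lipschitz continuity of the variance in $d$. After rescaling, the natural domain of their approach is thus

$$\Theta=\{\theta:\ |\theta(F)-\theta(G)|\le d(F,G)\text{ for all }F,G\in\mathbf F\}.$$

Up to known factors, $\Theta$ contains the moments and cumulants on $[0,1]$, as well as Gini's mean difference, trimmed means and expected shortfall on $[0,1]$. On any interval it contains the KS distance from $F$ to an arbitrary model.

Their work leaves two problems. No way of computing (3) for a general parameter is given. Also, the interval is wide: its estimated coverage is 1.00 in all of their simulations. The bootstrap of Efron (1979) has the opposite merits. It merely evaluates $\theta$ at some number $B$ of distributions, and for smooth parameters its length is efficient. Asymptotic validity is even available with a bounded number of resamples; see Paul and Kuchibhotla (2026). However, the bootstrap does not satisfy (1).

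For a bounded mean, (1) and efficiency can be had together. This was shown by Romano and Wolf (2000), who also pointed to extensions beyond the mean. Later work on means includes Austern and Mackey (2022), Vlassis and Thomas (2026), Ming et al. (2026) and Zhu and Duchi (2026). These later methods exploit the form of the parameter.

Our goal is to find what can be achieved by a method that, like the bootstrap, only evaluates $\theta$, and that satisfies (1) or (2) for *every* $\theta\in\Theta$. There are three main results.

First, such a method exists (Algorithm 2.1 and Proposition 2.2). It does not compute (3), which would take $\exp(c\sqrt n)$ evaluations (Proposition 2.1).

Second, at every continuous $F$ where the bootstrap is consistent, the method agrees with the bootstrap to first order, as $n\to\infty$ and then $B\to\infty$ (Theorem 4.1). No differentiability is assumed.

Third, we determine the price of the guarantee (Theorem 4.2). Let $\theta$ be smooth at a continuous $F_0$ in the sense of Section 4.2, with Lipschitz constant below one and asymptotic variance $\sigma^2>0$. Let $z$ be the $1-\alpha/2$ standard normal quantile. If $B\to\infty$ and $\log B\le n^{1/100}$, then $\sqrt n$ times the local minimax expected length equals

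$$2z\sigma+\frac{z\kappa^2/\sigma+o(1)}{\log B}\quad\text{under (1)},\qquad 2z\sigma+\frac{2\kappa+o(1)}{\sqrt{\log B}}\quad\text{under (2)}.$$

Here $\kappa\in(0,\infty)$ is a coding constant of the Brownian bridge, which depends on the derivative of $\theta$. In effect, being limited to $B$ evaluations costs the same as an unknown bias of size $\kappa/\sqrt{n\log B}$. In particular, polynomially many evaluations never give a relative excess length $O(n^{-p})$, for any $p>0$.

Several ingredients are borrowed. The construction combines a one-step estimator built on a small pilot sample (Bickel, 1982), the allocation of error to a preliminary confidence set (Berger and Boos, 1994), and critical values that allow for a bounded bias (Donoho, 1994; Armstrong and Kolesár, 2018). Hiding a small bump is the classical lower bound device in Lipschitz optimization (Nemirovsky and Yudin, 1983). Section 3 extends to an asymmetric loss a theorem of Dereich and Scheutzow (2006) on coding Brownian motion in the sup norm, and it follows their idea of concatenating codes. Lemma 4.2 is related to results of Dümbgen (1993) and Fang and Santos (2019) for directionally differentiable parameters.

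Section 2 gives the method and its coverage. Section 3 solves the coding problem that decides where $\theta$ should be evaluated. Section 4 proves the two theorems on length, and Section 5 concludes.

## 2 General Intervals from Finitely Many Evaluations

A *$B$-method* receives the sample and an independent random seed. It chooses $G_1\in\mathbf F$ and is told $\theta(G_1)$, then chooses $G_2$ and is told $\theta(G_2)$, and so on, at most $B$ times. It then reports real numbers $L$ and $U$. All steps are measurable, and no other limit is placed on computation. The length of the interval is $(U-L)_+$. The method is of *type 1* if (1) holds for every $\theta\in\Theta$, and of *type 2* if (2) does.

Throughout, $\|\cdot\|$ is the sup norm on $[0,1]$ and $id$ is the identity map. The space of continuous functions on $[0,1]$ that vanish at 0 and 1 is denoted by $C_0$. For an integer $K$, put

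$$e_k(u)=(1-|Ku-k|)_+,\qquad k=1,\ldots,K-1.$$

We first show that (3) is out of reach, even to within a fixed fraction of $\epsilon$.

**Proposition 2.1** *Fix a sample with distinct values, let $1/n\le\epsilon\le1/4$, and put $K=\lfloor1/(2\epsilon)\rfloor$. Suppose a procedure uses at most $B$ evaluations and, for every $\theta\in\Theta$, finds the upper endpoint of (3) with error less than $\epsilon/4$, with probability at least $2/3$. Then $B\ge2^{K-1}/3$.*

**Proof:** For $s\in\{-1,1\}^{K-1}$, let $G_s=\hat F_n+\epsilon\sum_ks_k\,e_k\circ\hat F_n$. Since $2\epsilon K\le1$, this is a c.d.f., and it lies in the band. Since $K\le n/2$, each $e_k\circ\hat F_n$ is at least $3/4$ at some point. Hence distinct $G_s$ are at distance at least $\epsilon$.

The parameters $\theta_s(G)=(\epsilon/2-d(G,G_s))_+$ therefore have disjoint supports, and each has upper endpoint $\epsilon/2$. Run the procedure on $\theta\equiv0$. For some $s$, the run enters the support of $\theta_s$ with probability at most $B/2^{K-1}$. On $\theta_s$, the output is then below $\epsilon/4$ with probability at least $2/3-B/2^{K-1}$. This cannot exceed $1/3$. ∎

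The method below avoids searching the whole band. It replaces $\theta$ by a linear functional, and it checks the replacement only at distributions near which $F$ is likely to lie.

Fix integers $1\le m<n$ and $1\le K\le\sqrt n$, and a number $0<\beta<\alpha/6$. Fix also a finite *codebook* $\mathcal C\subset C_0$ that contains 0 and whose members have Lipschitz constants at most $\sqrt n$. For any such function $h$ and any $G\in\mathbf F$,

$$G^h=G+n^{-1/2}\,h\circ G$$

again belongs to $\mathbf F$. Put $\epsilon_j=\{\log(2/\beta)/(2j)\}^{1/2}$. By Massart (1990), an empirical c.d.f. based on $j$ observations is within $\epsilon_j$ of $F$ with probability at least $1-\beta$.

**Algorithm 2.1 (Interval of type $i$, for $i=1,2$)**

1. Let $P$ be the empirical c.d.f. of the first $m$ observations, called the pilot, and let $Q$ be that of the others. For $1\le k<K$, put $y_k=P^{-1}(k/K)$ and $c_k=\sqrt n\{\theta(P^{e_k})-\theta(P)\}$. Define
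$$T(G)=\theta(P)+\sum_kc_k\{G(y_k)-P(y_k)\}.$$

2. Compute $\Delta=\sqrt n\max_{h\in\mathcal C}|\theta(Q^h)-T(Q^h)|$.

3. Let $S_k=\{u\in[0,1]:|u-P(y_k)|\le\epsilon_m\}$. For bounded $x$, put $\ell(x)=\sum_k\sup_{u\in S_k}c_kx(u)$. With $\Gamma$ the empirical c.d.f. of $n-m$ uniform variables, define
$$\xi=\sqrt n(\Gamma-id),\qquad x_h=\xi+h\circ\Gamma,\qquad R=\max_\pm\ \min_{h\in\mathcal C}\ \{\|x_h\|+\ell(\pm x_h)\}.$$
Let $q_p[\cdot]$ denote the $p$ quantile under the known law of $\Gamma$, all else being held fixed. Put $\hat b=(\Delta+q_{1-\beta}[R])_+$.

4. Put
$$a_1=\sup_{|b|\le\hat b}q_{1-\alpha+3\beta}\big[\max\{\ell(\xi)+b,\ \ell(-\xi)-b\}\big],\qquad a_2=\hat b+\max_\pm q_{1-\alpha/2+3\beta}[\ell(\pm\xi)].$$

5. Report
$$L=\max\{T(Q)-n^{-1/2}a_i,\ \theta(\hat F_n)-\epsilon_n\},\qquad U=\min\{T(Q)+n^{-1/2}a_i,\ \theta(\hat F_n)+\epsilon_n\}.$$

The algorithm makes at most $K+1+|\mathcal C|$ evaluations, all at reweightings of the sample. Steps 3 and 4 make none.

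**Proposition 2.2** *For every admissible choice of $m$, $K$, $\beta$ and $\mathcal C$, Algorithm 2.1 is a method of type $i$.*

**Proof:** Generate the data by applying $F^{-1}$ to uniform variables. Then $Q=\Gamma\circ F$, where $\Gamma$ is as in Step 3 and is independent of the pilot. Hence $Q^h-F=n^{-1/2}x_h\circ F$.

Outside an event of probability at most $3\beta$, we have $d(P,F)\le\epsilon_m$, $d(\hat F_n,F)\le\epsilon_n$ and $R\le q_{1-\beta}[R]$. Assume these three inequalities. The second gives $|\theta(\hat F_n)-\theta(F)|\le\epsilon_n$. The first gives $F(y_k)\in S_k$, so that for all bounded $x$,

$$-\ell(-x)\le\sum_kc_kx(F(y_k))\le\ell(x). \tag{4}$$

Let $b=\sqrt n\{T(F)-\theta(F)\}$, which depends on the data through the pilot only. For each $h\in\mathcal C$,

$$b=\sqrt n\{T(Q^h)-\theta(Q^h)\}+\sqrt n\{\theta(Q^h)-\theta(F)\}-\sum_kc_kx_h(F(y_k)).$$

By (4), $\pm b\le\Delta+\|x_h\|+\ell(\mp x_h)$. Minimizing over $h$ gives $|b|\le\Delta+R\le\hat b$.

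Next, $\sqrt n\{T(Q)-\theta(F)\}=b+\sum_kc_k\xi(F(y_k))$, which lies between $b-\ell(-\xi)$ and $b+\ell(\xi)$. So the type 1 interval can miss only if $\max\{\ell(\xi)+b,\ell(-\xi)-b\}$ exceeds its own $1-\alpha+3\beta$ quantile. Given the pilot, $b$ is a constant, so this has probability at most $\alpha-3\beta$. Likewise, each endpoint of the type 2 interval can fail only if the corresponding $\ell(\pm\xi)$ exceeds its $1-\alpha/2+3\beta$ quantile. ∎

## 3 Choice of the Codebook

The allowance $\hat b$ is small when some $h\in\mathcal C$ nearly cancels $\xi$, and $\xi$ is close to a Brownian bridge $W$. We now determine how well this can be done with $e^r$ codewords.

Let $\omega_x(\eta)=\sup_{|u-v|\le\eta}|x(u)-x(v)|$, let $\Phi$ be the standard normal c.d.f., and let $H=\{v\in C_0: v\text{ is absolutely continuous and }\int v'^2\le1\}$. We use the following known results, in which $C$ is an absolute constant.

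**Fact 3.1**

*(i) $Prob\{\|W\|>y\}\le2e^{-2y^2}$, and $Prob\{\omega_W(\eta)>y\}\le C\eta^{-1}e^{-y^2/(C\eta)}$ for $0<\eta\le1$.*

*(ii) (Komlós, Major and Tusnády, 1975.) The empirical c.d.f. $\Gamma_j$ of $j\ge2$ uniform variables can be coupled with $W$ so that $\|\sqrt j(\Gamma_j-id)-W\|\le Cj^{-1/2}\log j$ with probability at least $1-1/j$.*

*(iii) (Anderson, 1955; Kolmogorov, 1933.) For bounded $h$, $Prob\{\|h-W\|\le y\}\le Prob\{\|W\|\le y\}$. The right side equals $\exp\{-(\pi^2/8+o(1))y^{-2}\}$ as $y\to0$.*

*(iv) (Borell, 1975.) If $A\subset C_0$ is closed and $Prob\{W\in A\}\ge\Phi(a)$, then $Prob\{W\in A+tH\}\ge\Phi(a+t)$ for $t\ge0$.*

*(v) (Birman and Solomjak, 1967.) For $0<\eta\le1$, the set $H$ can be covered by $e^{C/\eta}$ sup norm balls of radius $\eta$.*

The first lemma says that a small probability of success can be turned into a large one at negligible cost. It is a Gaussian form of the blowing-up argument of Ahlswede, Gács and Körner (1976). Isoperimetry and the entropy of $H$ are combined in a similar way by Kuelbs and Li (1993).

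**Lemma 3.1** *For all large $r$ there is a set $\mathcal N_r\subset C_0$ of at most $\exp(r^{3/4})$ functions with the following property. If $A\subset C_0$ is closed and $Prob\{W\in A\}\ge r^{-4}$, then with probability at least $1-r^{-4}$, $W$ is within $r^{-2/3}$ of a point of $A+\mathcal N_r$.*

**Proof:** Let $a=(8\log r)^{1/2}$, so that $\Phi(-a)\le r^{-4}$. By Fact 3.1(iv), $Prob\{W\in A+2aH\}\ge1-r^{-4}$. By Fact 3.1(v), $2aH$ has an $r^{-2/3}$-net with $\exp\{O(ar^{2/3})\}$ points. ∎

For $w\in L^1(0,1)$ with $\|w\|_1<1$, and for bounded measurable $x$, define

$$N_w(x)=\|x\|-\int_0^1x(u)w(u)\,du.$$

This loss is subadditive, and $(1-\|w\|_1)\|x\|\le N_w(x)\le2\|x\|$. Let $\delta_w(r)$ be the infimum of those $\delta$ for which some set $\mathcal C$ of at most $e^r$ bounded measurable functions satisfies

$$Prob\{\min_{h\in\mathcal C}N_w(h-W)\le\delta\}\ge1/2.$$

**Proposition 3.1** *For $\|w\|_1<1$, the limit $\kappa(w)=\lim_{r\to\infty}\sqrt r\,\delta_w(r)$ exists. It is even and continuous in $w$, and*

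$$(1-\|w\|_1)\,\pi/\sqrt8\le\kappa(w)<\infty.$$

**Proof:** The lower bound, for the limit inferior, follows from Fact 3.1(iii) and a union bound over $\mathcal C$. Evenness follows from the symmetry of $W$. Also,

$$N_{w'}\le\Big(1+\frac{\|w-w'\|_1}{1-\|w\|_1}\Big)N_w, \tag{5}$$

and the same inequality holds between $\delta_{w'}$ and $\delta_w$. This gives continuity. It also shows that we need only prove the existence of a finite limit for a dense set of $w$. So let $w$ be constant on each of $J$ consecutive intervals $I_1,\ldots,I_J$ of length $1/J$. Take $r$ large, and put $\eta=r^{-2/3}$ and $\delta=\delta_w(r)+\eta$.

We first separate the two terms of $N_w$. Take a set $\mathcal C$ of size at most $e^r$ that achieves $\delta$. If $N_w(h-x)\le\delta$, and $\rho$ is $\|h-x\|$ rounded up to a multiple of $\eta$, then

$$\|h-x\|\le\rho\quad\text{and}\quad\int(h-x)w\ge\rho-\delta-\eta.$$

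At most $r$ values of $\rho$ can arise. For one of them, the closed set of $x$ for which some $h\in\mathcal C$ satisfies both inequalities has probability at least $1/(2r)$. By Lemma 3.1, with probability at least $1-r^{-4}$, some $h\in\mathcal C+\mathcal N_r$ satisfies

$$\|h-W\|\le\rho+\eta\quad\text{and}\quad\int(h-W)w\ge\rho-\delta-2\eta. \tag{6}$$

Next we interleave $k\le r^3$ copies of this code. Split each $I_j$ into $k$ equal cells $I_{j1},\ldots,I_{jk}$. For $u\in I_{ji}$, let $\tau(u)$ be the image of $u$ under the increasing affine map of $I_{ji}$ onto $I_j$. Given functions $x_1,\ldots,x_k$, put

$$[x_1,\ldots,x_k](u)=k^{-1/2}x_i(\tau(u))\quad\text{for }u\in I_{ji}.$$

Since $w$ is constant on each $I_j$,

$$\|[x_1,\ldots,x_k]\|\le k^{-1/2}\max_i\|x_i\|,\qquad\int[x_1,\ldots,x_k]\,w=k^{-3/2}\sum_i\int x_iw. \tag{7}$$

Let $Y=[W_1,\ldots,W_k]$, where the $W_i$ are independent Brownian bridges. Subtracting from $Y$ its chord on each cell leaves $kJ$ independent bridges of duration $1/(kJ)$. Add to these an independent copy of the polygonal interpolant of a Brownian bridge at the cell endpoints. The sum is a Brownian bridge $W$, and $W-Y$ is affine on every cell.

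With probability at least $1/2$, each $W_i$ has a codeword $h_i$ satisfying (6), and $\|W-Y\|\le2r$. Round the $2kJ$ endpoint values of $W-Y$ to multiples of $\eta/\sqrt k$, and call the resulting piecewise affine function $v$. By (6) and (7),

$$N_w([h_1,\ldots,h_k]+v-W)\le k^{-1/2}(\delta+5\eta).$$

There are $\exp\{O(kJ\log r)\}$ possible functions $v$. Therefore, for all large $r$ and all $k\le r^3$,

$$\delta_w\big(k(r+2r^{3/4})\big)\le k^{-1/2}\{\delta_w(r)+6r^{-2/3}\}.$$

Write $f(r)=\sqrt r\,\delta_w(r)$. For $r^2\le s\le r^4$, take $k=\lfloor s/(r+2r^{3/4})\rfloor$. As $\delta_w$ is nonincreasing, we get

$$f(s)\le(1+3r^{-1/4})\{f(r)+6r^{-1/6}\}.$$

Apply this with $r,r^2,r^4,\ldots$ in place of $r$. The error terms are summable, so $\sup_{s\ge r^2}f(s)\le(1+o(1))\{f(r)+o(1)\}$ as $r\to\infty$. Hence $\limsup f$ is finite and at most $\liminf f$. ∎

The next result shows that $\kappa(w)$ is a sharp threshold, and that a single codebook attains it for all $w$.

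**Proposition 3.2**

*(i) Let $\|w\|_1<1$ and $t<\kappa(w)$. For all large $r$, every set $\mathcal C$ of at most $e^r$ bounded measurable functions satisfies*

$$Prob\{\min_{h\in\mathcal C}N_w(h-W)\le t/\sqrt r\}\le r^{-4}.$$

*(ii) For all large $r$ there is a set $\mathcal C_r\subset C_0$, containing 0, of at most $e^r/2$ functions, each with norm at most $r$ and Lipschitz constant at most $3r^3$. These sets can be chosen so that, whenever $\|w\|_1<1$ and $t>\kappa(w)$,*

$$Prob\{\min_{h\in\mathcal C_r}N_w(h-W)>t/\sqrt r\}\le2r^{-4}\quad\text{for all }r\ge r_0(w,t).$$

**Proof:** If (i) failed for arbitrarily large $r$, Lemma 3.1 would give $\delta_w(r+r^{3/4})\le t/\sqrt r+2r^{-2/3}$ for those $r$. This would imply $\kappa(w)\le t$.

For (ii), let $w_1,w_2,\ldots$ be dense in the open unit ball of $L^1$, and put $s=r-2r^{3/4}$. For each $i\le r$, choose at most $e^s$ functions that achieve $\delta_{w_i}(s)+1/r$, and add the members of $\mathcal N_r$ to them. The union $\mathcal D$ of these sets has at most $r\exp(r-r^{3/4})$ members.

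Given $w$ and $t$, fix $t'\in(\kappa(w),t)$ and a $w_i$ sufficiently close to $w$. By Lemma 3.1, Proposition 3.1 and (5), for large $r$ there is, with probability at least $1-r^{-4}$, an $h\in\mathcal D$ with $N_w(h-W)\le t'/\sqrt r$. For this $h$, $\|h-W\|=O(r^{-1/2})$.

It remains to smooth the codewords. Take a grid of $\lceil r^2\rceil$ equal cells. Let $\Pi x\in C_0$ be the polygon whose value at each interior node is the average of $x$ over the preceding cell. Then $\|\Pi x\|\le\|x\|$, and $\Pi x$ has Lipschitz constant at most $2\lceil r^2\rceil\|x\|$. Moreover, $\int(\Pi x)w=\int x\,\Pi^*w$ for a local averaging operator $\Pi^*$ of norm at most one on $L^1$. We have $\|\Pi^*w-w\|_1\to0$ for continuous $w$, and hence for all $w$.

Let $\mathcal C_r=\{0\}\cup\{\Pi h:h\in\mathcal D,\ \|h\|\le r\}$. By Fact 3.1(i), we have $\|W\|\le r/2$ and $\|\Pi W-W\|\le r^{-2/3}$ except with probability $r^{-4}$. The $h$ found above then has $\|h\|\le r$, and for large $r$,

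$$N_w(\Pi h-W)\le N_w(h-W)+\|\Pi^*w-w\|_1\|h-W\|+2r^{-2/3}\le t/\sqrt r.\qquad∎$$

## 4 Length of the Interval

From now on $r=\log B$ is large, $n\ge r^{100}$, and Algorithm 2.1 is run with

$$m=\lceil n/r^2\rceil,\qquad K=\lceil r^6\rceil,\qquad\beta=\alpha/r^2,\qquad\mathcal C=\mathcal C_r. \tag{8}$$

This is a $B$-method, and none of these choices depends on $\theta$ or $F$. By Step 5, its length always satisfies

$$\sqrt n\,(U-L)_+\le2\sqrt n\,\epsilon_n=O(\sqrt{\log r}). \tag{9}$$

Write $Q=\Gamma\circ F$ and $P=\Gamma'\circ F$, where $\Gamma$ and $\Gamma'$ are independent uniform empirical c.d.f.s. Put $\xi'=\sqrt n(\Gamma'-id)$. Call a function $x$ *regular* if it vanishes at 0 and 1 and, with absolute constants,

$$\|x\|=O(r^{3/2})\quad\text{and}\quad\omega_x(1/K)=O(r^{-3/2}).$$

By Fact 3.1(i), a Brownian bridge has norm at most $\sqrt r$ and modulus $\omega(1/K)\le r^{-5/2}$, except with probability $O(r^{-4})$. Also $n/m\le r^2$, $n/(n-m)=1+O(r^{-2})$ and $\|h\circ\Gamma-h\|\le3r^3n^{-1/2}\|\xi\|$. So Fact 3.1(ii) provides a bridge $W$ such that, except with probability $O(r^{-4})$,

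$$x_h\text{ is regular and }\|x_h-W-h\|=O(r^{-3/2})\quad\text{for all }h\in\mathcal C_r. \tag{10}$$

For the same reasons, $\xi'$ is regular except with probability $O(r^{-4})$. Let $E$ be the event that (10) holds, $\xi'$ is regular, and $d(P,F)\le\epsilon_m$. Then $Prob_F(E)=1-O(r^{-2})$, uniformly in $F$.

Let $\mu$ be a signed measure on $(0,1)$ of total variation at most one. Write $\mu(x)=\int x\,d\mu$ and $\sigma^2=Var\,\mu(W)$. Let $\chi(b)$ be the $1-\alpha$ quantile of $|\sigma Z+b|$, where $Z$ is standard normal. Then $\chi$ is 1-Lipschitz and increasing in $|b|$, and $\chi(0)=z\sigma$. For fixed $\sigma>0$, a Taylor expansion gives

$$2\chi(b)=2z\sigma+zb^2/\sigma+o(b^2)\quad\text{as }b\to0. \tag{11}$$

Both theorems rest on the following lemma.

**Lemma 4.1** *Let $D$ be a number such that*

$$Prob\Big\{\max_\pm\min_{h\in\mathcal C_r}\big(\|W+h\|\pm\mu(W+h)\big)>D\Big\}\le4r^{-4}.$$

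*Suppose that $E$ occurs and that*

*(a) $\sum_k|c_k-\mu(e_k)|\le r^{-3}$, and $S_k\subset[(k-1)/K,(k+1)/K]$ for all $k$;*

*(b) $\sqrt n\{\theta(Q^h)-\theta(P)\}=\mu(x_h-\xi')+O(r^{-3/2})$, uniformly in $h\in\mathcal C_r$.*

*Then $\Delta=O(r^{-3/2})$ and $\hat b\le D+O(r^{-3/2})$. Moreover,*

$$a_1=\chi(\hat b)+O(r^{-3/2}),\qquad a_2=z\sigma+\hat b+O(r^{-3/2}).$$

*The constants depend only on $\alpha$ and on the constant in (b).*

**Proof:** By (a), $\sum_k|c_k|\le2$. So for regular $x$,

$$\ell(x)=\sum_k\mu(e_k)x(k/K)+O(r^{-3/2})=\mu(x)+O(r^{-3/2}), \tag{12}$$

because $\sum_kx(k/K)e_k$ is the polygonal interpolant of $x$. Now

$$\sqrt n\{T(Q^h)-\theta(P)\}=\sum_kc_k(x_h-\xi')(F(y_k)).$$

Thus (4), (12) and (b) give the bound on $\Delta$.

The quantiles in Steps 3 and 4 are taken over $\Gamma$ with the pilot fixed, and (12) depends only on the pilot. By (10) and (12), except for a set of $\Gamma$ of probability $O(r^{-4})$,

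$$R\le D+O(r^{-3/2})\quad\text{and}\quad\ell(\pm\xi)=\pm\mu(W)+O(r^{-3/2}).$$

This probability is less than $\beta$ for large $r$, which gives the bound on $\hat b$. The formulas for $a_1$ and $a_2$ follow as well. Indeed, changing the level by $O(r^{-2})$ moves the relevant quantiles of $\sigma Z$ and $|\sigma Z+b|$ by $O(r^{-2})$, uniformly in $b$ and in $\sigma\le1$. ∎

The second part of (a) is easy to check. If $F_0$ is any continuous c.d.f., the jumps of $P$ are at most $2d(P,F_0)$. Hence

$$|P(y_k)-k/K|\le2d(P,F_0). \tag{13}$$

### 4.1 Parameters for Which the Bootstrap Is Consistent

Let $\hat F_n^*$ be the empirical c.d.f. of a bootstrap resample of size $n$.

**Theorem 4.1** *Let $\theta\in\Theta$ and let $F$ be continuous. Suppose that the conditional law of $\sqrt n\{\theta(\hat F_n^*)-\theta(\hat F_n)\}$ converges weakly, in probability, to a nonrandom law. Then that law is $N(0,\sigma^2)$ for some $\sigma\ge0$. Moreover, for every $\eta>0$, both intervals of Algorithm 2.1 with the choices (8) satisfy*

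$$\lim_{B\to\infty}\limsup_{n\to\infty}Prob_F\Big\{\big|\sqrt n(L-\theta(\hat F_n))+z\sigma\big|+\big|\sqrt n(U-\theta(\hat F_n))-z\sigma\big|>\eta\Big\}=0.$$

Under this hypothesis, the percentile and hybrid bootstrap intervals have endpoints $\theta(\hat F_n)\mp z\sigma/\sqrt n+o_P(n^{-1/2})$. So the guaranteed intervals agree with them to first order.

The proof needs a lemma. Put

$$\phi_n(x)=\sqrt n\{\theta(F+n^{-1/2}x\circ F)-\theta(F)\}$$

whenever the argument of $\theta$ lies in $\mathbf F$. This map is 1-Lipschitz and vanishes at 0. Extend it to a 1-Lipschitz map on all bounded functions.

**Lemma 4.2** *Under the hypothesis of Theorem 4.1, every subsequence has a further subsequence along which $\phi_n(x)\to\mu(x)$ for all $x\in C_0$, where $\mu$ is a signed measure of total variation at most one. The limit law of the bootstrap is that of $\mu(W)$.*

**Proof:** Since $C_0$ is separable, we may assume that $\phi_n$ converges pointwise on $C_0$ to a 1-Lipschitz function $\phi$.

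Write $\hat F_n=\Gamma_n\circ F$ and $\hat F_n^*=\Gamma_n^*\circ\hat F_n$, with independent uniform empirical c.d.f.s. By Fact 3.1, there are independent bridges $W$ and $W^*$ such that, in the sup norm,

$$\sqrt n(\Gamma_n-id)=W+o_P(1),\qquad\sqrt n(\Gamma_n^*\circ\Gamma_n-id)=W+W^*+o_P(1).$$

For bounded Lipschitz $g$, the conditional expectation of $g(\sqrt n\{\theta(\hat F_n^*)-\theta(\hat F_n)\})$ is therefore $\Psi(W)+o_P(1)$, where

$$\Psi(x)=E\,g(\phi(x+W^*)-\phi(x)).$$

By hypothesis, $\Psi(W)$ is almost surely constant. Now $\Psi$ is continuous and $W$ has full support in $C_0$. Hence, for every $x\in C_0$, the variable $\phi(x+W^*)-\phi(x)$ has the bootstrap limit law. In particular, its mean, which is finite, does not depend on $x$.

Fix $h\in C_0$ and put $\psi(x)=\phi(x+h)-\phi(x)$. This function is bounded and continuous, and $\psi(x)=E\psi(x+W)$. Iterating gives $\psi(x)=E\psi(x+\sqrt kW)$ for all $k$. If $v$ is a multiple of an element of $H$, the Cameron-Martin theorem shows that the total variation distance between the laws of $v+\sqrt kW$ and $\sqrt kW$ tends to zero. So $\psi(v)=\psi(0)$.

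Such $v$ are dense in $C_0$, so $\psi$ is constant. That is, $\phi(x+h)=\phi(x)+\phi(h)$. Thus $\phi$ is a linear functional of norm at most one, and the Riesz representation theorem gives $\mu$. ∎

**Proof of Theorem 4.1:** Lemma 4.2 gives the normality. Fix a large $B$, and pass to a subsequence that attains the limit superior and along which $\phi_n\to\mu$. We have

$$c_k=\phi_n(\xi'+e_k\circ\Gamma')-\phi_n(\xi'),\qquad\sqrt n\{\theta(Q^h)-\theta(P)\}=\phi_n(x_h)-\phi_n(\xi').$$

With $B$ fixed, finitely many arguments of $\phi_n$ occur here. Each is within $o_P(1)$ of a random element of $C_0$ whose law does not depend on $n$. So $\phi_n$ may be replaced by $\mu$, with error $o_P(1)$. Together with (13), this shows that (a) and (b) of Lemma 4.1 hold with probability tending to one.

By Proposition 3.2(ii) with $w=0$, we may take $D=2(\kappa(0)+1)/\sqrt r$. Hence $a_i=z\sigma+O(r^{-1/2})$ on an event of probability $1-O(r^{-2})-o(1)$. On the same event, since $0\in\mathcal C_r$,

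$$\sqrt n\,|T(Q)-\theta(\hat F_n)|\le\Delta+\frac mn\|\xi-\xi'\|=O(r^{-1/2}).$$

Finally, $\sqrt n\,\epsilon_n\to\infty$ as $r\to\infty$, so the truncation in Step 5 has no effect for large $B$. ∎

This proof does not need an optimal codebook. It works, with $D=O(r^{-1/5})$, for the explicit set of polygons in $C_0$ that have $\lfloor\sqrt r\rfloor$ equal pieces and vertex heights in $[-r,r]\cap r^{-1}\mathbb Z$.

### 4.2 The Optimal Length for Smooth Parameters

Let $F_0\in\mathbf F$ be continuous. Call $\theta$ *smooth at $F_0$* if there are a nonzero $w\in L^1(0,1)$ and a constant $C$ such that, for all $G,G'\in\mathbf F$,

$$\Big|\theta(G)-\theta(G')-\int(G-G')\,w(F_0)\,dF_0\Big|\le C\,d(G,G')\max\{d(G,F_0),d(G',F_0)\}. \tag{14}$$

Then $\theta(\hat F_n)$ has asymptotic variance $\sigma^2=Var\int Ww>0$ at $F_0$. Taking $G'=F_0$ and $G=F_0+t\,x\circ F_0$, with $x\in C_0$ Lipschitz and $t\to0$, shows that $\|w\|_1$ is at most the Lipschitz constant of $\theta$.

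For example, let $G$ and $G'$ be distributions on $[0,1]$ with means $\nu$ and $\nu'$. Integration by parts shows that their variances differ by $-\int_0^1(2y-\nu-\nu')(G-G')(y)\,dy$. So the variance has Lipschitz constant at most one, and it is smooth at every $F_0$ with a positive density on $[0,1]$. The theorem below applies to the variance divided by 3, which is the Lipschitz bound used by Romano and Wolf (2001).

Let $\mathbf F_n=\{F\in\mathbf F:d(F,F_0)\le n^{-1/5}\}$, and define

$$\mathcal L_i(n,B)=\inf\ \sup_{F\in\mathbf F_n}\sqrt n\,E_F(U-L)_+.$$

The infimum is over all $B$-methods of type $i$, and the length is that obtained when the method is applied to $\theta$. A method may be designed with $\theta$ and $F_0$ in mind, as long as it keeps its guarantee on all of $\Theta$.

**Theorem 4.2** *Let $\theta$ have Lipschitz constant $\Lambda<1$ and be smooth at the continuous c.d.f. $F_0$. Put $\kappa=\kappa(w)$. If $B_n\to\infty$ and $\log B_n\le n^{1/100}$, then*

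$$\mathcal L_1(n,B_n)=2z\sigma+\frac{z\kappa^2/\sigma+o(1)}{\log B_n},\qquad\mathcal L_2(n,B_n)=2z\sigma+\frac{2\kappa+o(1)}{\sqrt{\log B_n}}.$$

*Algorithm 2.1 with the choices (8) attains both expansions, for every such $\theta$ and $F_0$.*

**Proof of the upper bound:** Put $r=\log B_n$ and $d\mu=w\,du$. Let $F\in\mathbf F_n$, and suppose that $E$ occurs. For large $n$, all of $P$, $P^{e_k}$ and $Q^h$ are within $2n^{-1/5}\le2r^{-20}$ of $F_0$. Since $e_k$ is $K$-Lipschitz, (14) gives

$$c_k=\int e_k(P)\,w(F_0)\,dF_0+O(r^{-20})=\mu(e_k)+O(Kr^{-20}).$$

So $\sum_k|c_k-\mu(e_k)|=O(r^{-8})$. Together with (13), this proves (a) of Lemma 4.1.

The function $x=x_h-\xi'$ is regular, and $Q^h-P=n^{-1/2}x\circ F$. Since $d(F,F_0)\le1/K$, (14) gives

$$\sqrt n\{\theta(Q^h)-\theta(P)\}=\int x(F)\,w(F_0)\,dF_0+O(r^{3/2}r^{-20})=\mu(x)+O(r^{-3/2}).$$

This is (b).

Fix $t>\kappa$. Apply Proposition 3.2(ii) to $w$ and to $-w$, with $-W$ as the bridge. This shows that we may take $D=t/\sqrt r$. By Lemma 4.1, on $E$ the scaled length is at most $2\chi(t/\sqrt r)+O(r^{-3/2})$ for type 1, and at most $2z\sigma+2t/\sqrt r+O(r^{-3/2})$ for type 2. By (9), the complement of $E$ contributes $O(r^{-2}\sqrt{\log r})$ to the expectation. All bounds are uniform over $\mathbf F_n$. Now use (11) and let $t\downarrow\kappa$. ∎

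**Proof of the lower bound:** Fix any $B_n$-method of type $i$, and fix $0<t<t'<t''<\kappa$. Put $\delta=t/\sqrt r$ and $\delta'=t'/\sqrt r$. We draw $F$ at random, and show that the method cannot tell whether $\theta$ has been shifted by $\pm\delta/\sqrt n$ near $F$.

*Step 1: a prior whose posterior is nearly a Brownian bridge.* Let $J=\lceil\sqrt n\rceil$, and let $(p_1,\ldots,p_J)$ be uniform on the simplex. Let $g$ be the polygon with $g(j/J)=p_1+\cdots+p_j$ for $0\le j\le J$, and put $F=g\circ F_0$. The interior vertex heights of $g$ are the order statistics of $J-1$ uniform variables. So Massart's inequality gives $\|g-id\|\le n^{-1/5}$, that is $F\in\mathbf F_n$, with probability $1-O(1/n)$.

Let $n_j$ be the number of observations with $F_0(X)\in((j-1)/J,j/J]$. The posterior law of $p$ is Dirichlet with parameters $1+n_j$. Put $m_j=j+n_1+\cdots+n_j$ and $n'=n+J-1$. We can therefore generate the joint law of the data and $F$ as follows. Draw the data from their marginal law. Independently, draw $n'$ uniform variables, with order statistics $V_{(1)}\le\cdots\le V_{(n')}$. Then set $g(j/J)=V_{(m_j)}$ for $0<j<J$.

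Let $\bar g$ be the polygon with $\bar g(j/J)=m_j/(n+J)$, and put $\bar F=\bar g\circ F_0$. This depends on the data only. Apply Fact 3.1(ii) to the $n'$ uniform variables, evaluate at $V_{(m_j)}$, and change the sign of the bridge. We obtain a bridge $W$, independent of the data and the seed, such that with probability $1-O(1/n)$ we have $\|W\|\le\log n$ and

$$\sqrt n\,(g-\bar g)(j/J)=W(g(j/J))+O(n^{-1/2}\log n)\quad\text{for all }j.$$

Interpolate linearly, and bound $\omega_W(2n^{-1/5})$ by Fact 3.1(i). This yields an event $E'$ of probability $1-O(1/n)$ on which $F\in\mathbf F_n$, $\|W\|\le\log n$, and

$$\sup_y\big|\sqrt n\,(F-\bar F)(y)-W(F_0(y))\big|\le n^{-1/11}. \tag{15}$$

Write $\int Ww=\sigma Z$. Then $Z$ is standard normal and is independent of the data and the seed. On $E'$, (14) and (15) give

$$\sqrt n\{\theta(F)-\theta(\bar F)\}=\sigma Z+O(n^{-1/11}). \tag{16}$$

Note that $n^{-1/11}\le r^{-9}$.

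*Step 2: two parameters that the method cannot distinguish from $\theta$.* Define

$$\theta_F^-(G)=\max\Big\{\theta(G)-\frac\delta{\sqrt n},\ \min\Big\{\theta(G),\ \theta(F)-\frac{\delta'}{\sqrt n}+d(G,F)\Big\}\Big\},$$

and $\theta_F^+=-(-\theta)_F^-$. Both belong to $\Theta$. On a neighborhood of $F$ they equal $\theta-\delta/\sqrt n$ and $\theta+\delta/\sqrt n$, respectively. Furthermore, $\theta_F^\pm(G)\ne\theta(G)$ only if

$$d(G,F)\pm\{\theta(G)-\theta(F)\}<\delta'/\sqrt n. \tag{17}$$

Let $G_1,G_2,\ldots$ be the distributions at which the method evaluates $\theta$. They are functions of the data and the seed, so they are independent of $W$. Put

$$h_b(u)=\sqrt n\,(G_b-\bar F)(F_0^{-1}(u))\quad\text{for }0<u<1,$$

and $h_b(0)=h_b(1)=0$.

Suppose that $E'$ occurs and that some $G_b$ satisfies (17). Then $\sqrt n\,d(G_b,F)\le\delta'/(1-\Lambda)$. So (14) and (15) give

$$\sqrt n\,d(G_b,F)\ge\|h_b-W\|-r^{-9},\qquad\sqrt n\{\theta(G_b)-\theta(F)\}=\int(h_b-W)w+O(r^{-9}).$$

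Hence $N_{\mp w}(h_b-W)\le t''/\sqrt r$ for large $n$. There are at most $e^r$ functions $h_b$. By Proposition 3.2(i), applied conditionally on the data and the seed, this has probability at most $r^{-4}$ for each sign.

It follows that, except with probability $O(r^{-4})$, the method makes the same evaluations and reports the same $L$ and $U$ for $\theta$, $\theta_F^-$ and $\theta_F^+$.

*Step 3: reduction to a normal mean with unknown bias.* Let $L$ and $U$ be the output for $\theta$. Put

$$L'=\sqrt n\{L-\theta(\bar F)\}-r^{-8},\qquad U'=\sqrt n\{U-\theta(\bar F)\}+r^{-8}.$$

These are independent of $Z$.

Consider type 1. Apply (1) to $\theta_F^\pm$ at each fixed $F$, and average over the prior. By Step 2 and (16), for each sign,

$$Prob\{\sigma Z\pm\delta\notin[L',U']\}\le\alpha+O(r^{-4}). \tag{18}$$

Let $f_\delta$ be the average of the densities of $\sigma Z+\delta$ and $\sigma Z-\delta$. For $\delta\le\sigma$, it is even and decreasing in $|y|$. It gives mass $1-\alpha$ to $[-\chi(\delta),\chi(\delta)]$. Put $\lambda_\delta=1/f_\delta(\chi(\delta))$, which stays bounded as $\delta\to0$. Every interval $I$ satisfies

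$$|I|+\lambda_\delta\Big(1-\int_If_\delta\Big)=\lambda_\delta+\int_I(1-\lambda_\delta f_\delta)\ge2\chi(\delta)+\lambda_\delta\alpha. \tag{19}$$

The inequality between the two ends remains true if $|I|$ is replaced by $\min\{|I|,M\}$, where $M$ is a constant exceeding the right side. Take $I=[L',U']$, take expectations, and use (18). This gives

$$E\min\{(U'-L')_+,M\}\ge2\chi(\delta)-O(r^{-4}).$$

The event $F\notin\mathbf F_n$ contributes $O(1/n)$ to the left side. Therefore

$$\mathcal L_1(n,B_n)\ge2\chi(\delta)-O(r^{-4}).$$

For type 2, the same argument applied to (2) gives

$$Prob\{\sigma Z<L'+\delta\}+Prob\{\sigma Z>U'-\delta\}\le\alpha+O(r^{-4}).$$

For small $\delta$ and all real $l$ and $u$, we claim that

$$(u-l)_+ +\lambda_0\big[Prob\{\sigma Z<l+\delta\}+Prob\{\sigma Z>u-\delta\}\big]\ge2\delta+2z\sigma+\lambda_0\alpha.$$

If $l+\delta\le u-\delta$, this is (19) for $f_0$ and the interval $[l+\delta,u-\delta]$. Otherwise the left side is at least $\lambda_0$, and the claim follows from the strict inequality $\lambda_0(1-\alpha)>2z\sigma$. Truncating and taking expectations as before gives

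$$\mathcal L_2(n,B_n)\ge2z\sigma+2\delta-O(r^{-4}).$$

None of the error terms depends on the method. Use (11) and let $t\uparrow\kappa$. ∎

Near $F$, the parameters $\theta_F^\pm$ differ from $\theta$ by constants, so they are exactly as smooth at $F$ as $\theta$ is. The lower bound thus comes from not knowing at what scale the smoothness begins.

Since $\mathcal L_i(n,B)$ is nonincreasing in $B$, the theorem has the following consequence.

**Corollary 4.1** *Let $\theta$ and $F_0$ be as in Theorem 4.2, and let $0<p\le1/200$. Then $\mathcal L_1(n,B_n)\le2z\sigma+O(n^{-p})$ if and only if $\liminf n^{-p}\log B_n>0$. Likewise, $\mathcal L_2(n,B_n)\le2z\sigma+O(n^{-p})$ if and only if $\liminf n^{-2p}\log B_n>0$.*

## 5 Conclusions

For real-valued data, a known Lipschitz bound and a routine for evaluating the parameter suffice for guaranteed coverage. At continuous distributions where the bootstrap is consistent, the guarantee costs nothing in first-order length as $n$ and then $B$ grow. For the smooth parameters of Theorem 4.2, its computational cost is high. A small relative excess length $\eta$ requires $\log B$ of order $1/\eta$, or of order $1/\eta^2$ if each tail is controlled, and these orders suffice.

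The results have limits. The lower bound concerns methods that learn about $\theta$ only by evaluating it, so it does not constrain intervals that use the algebraic form of a particular parameter, such as the mean or the variance. Only evaluations of $\theta$ are counted. The constant $\kappa(w)$ is characterized as a limit, for which we have no closed form, and the codebook attaining it is shown to exist but is not written down. Finally, the choices (8) and the exponent $1/100$ were made to keep the proofs short, and we make no claim about the length of the intervals in small samples.
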